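\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dv}{div}
\def\bE{\mathbb{E}}
\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\NN{\mathcal{NN}}

\begin{document}
\title{Smoothness thresholds for norm constrained generators\\ with applications to GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}
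\maketitle

\begin{abstract}
This paper asks which probability densities can be generated to arbitrary accuracy by ReLU networks whose weight norm stays bounded. For one hidden layer, $k$ uniform latent variables and positive H\"older densities on $[0,1]^d$, we determine the critical smoothness for every $k\neq 2d$. It equals $(d+1)/2$ throughout the range $d\le k<2d$, and drops to $d/2-1+3d/(2k)$ when $k>2d$. No choice of depth or latent dimension improves on the limit $d/2-1$. The lower bound for $k<2d$ is derived from a Sard theorem for pairs of values and directions, and the upper bound for $k>2d$ from a generator that violates this theorem. We apply the results to decide when a GAN with an over-parameterized generator of fixed norm is consistent.
\end{abstract}

\section{Introduction}

The capacity of an over-parameterized neural network is naturally measured by a norm of its weights, because such a norm bounds the Rademacher complexity at every width \cite{GRS}. Jiao, Wang and Yang \cite{JWY} studied how well networks with a bounded product of layer norms approximate H\"older functions. For one hidden layer this problem is now well understood. The limits of networks of bounded norm form the Barron space. On $[0,1]^d$, this space contains the H\"older classes of order above $(d+3)/2$ \cite{YZ,MSX}, and its metric entropy shows that the order cannot be lowered \cite{SX}. Maiale \cite{Maiale} recently proved that a second hidden layer lowers it when $d\ge2$.

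In the application of \cite{JWY} to generative adversarial networks (GANs), only the discriminator is norm constrained. The generator is assumed to fit every empirical distribution with arbitrarily small error. This is possible when its weights are unrestricted, even with a single latent variable \cite{YLW,Huang}; see \cite{BT,PEB} for related space-filling constructions. In practice, however, the weights of the generator are often normalized as well \cite{Brock}. Generative models built from Barron functions are studied in \cite{Lee,DB}, and the limitations of generators with small gradients in \cite{Steph,Tam}. To our knowledge, it has not been determined how smooth a density must be if the norm of its generator is to remain bounded.

This problem has a feature that is absent from function approximation. Only the law of the output is prescribed, so we may choose both the map and the number $k$ of its inputs. For $k=d$, the answer follows from known ideas. A positive $C^\beta$ density admits a transport map with one more derivative \cite{DM}, and comparison with $(d+3)/2$ gives the threshold $\beta=(d+1)/2$. It is less clear what additional latent variables do. They give more freedom, but they also raise the smoothness $(k+3)/2$ that guarantees a finite norm.

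In this paper, we show that their effect changes abruptly at $k=2d$. For generators with one hidden layer, the critical smoothness is
\begin{equation}\label{threshold}
\beta_k:=
\begin{cases}
\dfrac{d+1}{2}, & d\le k<2d,\\[2ex]
\dfrac d2-1+\dfrac{3d}{2k}, & k>2d.
\end{cases}
\end{equation}
If $\beta>\beta_k$, every positive $C^\beta$ density on $[0,1]^d$ is exactly the law of a Barron map of $k$ uniform variables. If $\beta<\beta_k$, a generic such density is not. For planar densities, the threshold is $3/2$ with two or three latent variables and $3/k$ with $k\ge5$. We also show that, for $\beta<d/2-1$, a generic density is out of reach at every depth and every latent dimension. Hence one hidden layer with enough noise has the same threshold as any deeper network. We do not settle the case $k=2d$ or the endpoint $\beta=\beta_k$.

The second line of (\ref{threshold}) is the lower bound given by metric entropy. The main work is to prove that this bound is attained for $k>2d$ and is far from the truth for $d<k<2d$. Both facts come from critical points. Where a generator is nearly constant, a slowly varying perturbation, which has small norm, changes the output density at a very fine scale. For $k>2d$, we construct a Barron map that has such regions above every point of the target and at every scale, in the spirit of the counterexamples of Whitney \cite{Whitney} and Kaufman \cite{Kaufman} to the Sard property. For $k<2d$, we prove that every Barron map is nondegenerate in some direction above some open set. The oscillations of the density in that direction are then as restricted as they are for $k=d$.

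Section \ref{sec:NN} introduces the generators and the known estimates that we use. Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:GAN} gives the application to GANs, and Section \ref{sec:end} lists the remaining questions.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\nu_k$ for the uniform distribution on $[0,1]^k$, and $g_\#\nu$ for the push-forward of $\nu$ by $g$. We call $g_\#\nu_k$ the law of $g$, and identify a density with the measure it defines. For a multi-index $s$, its order is $|s|$. The Fourier transform is $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. The relation $X\lesssim Y$ means $X\le CY$, where $C$ does not depend on the scale parameters of the argument at hand. Throughout,
\[
\alpha_k:=\frac{d(k+3)}{2k},
\]
so that $\beta_k=\alpha_k-1$ for $k>2d$.

\section{Generators with norm constraints}\label{sec:NN}

Let $\sigma(t)=\max\{t,0\}$. As in \cite{JWY}, the class $\NN_{k,d}(W,L,K)$ consists of the maps $\phi:\bR^k\to\bR^d$ given by
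\[
\phi_0(z)=z,\qquad \phi_{\ell+1}=\sigma(A_\ell\phi_\ell+b_\ell)\quad(0\le\ell<L),\qquad \phi=A_L\phi_L,
\]
whose hidden layers have at most $W$ neurons and whose weights satisfy
\[
\|A_L\|\prod_{\ell=0}^{L-1}\max\{\|(A_\ell,b_\ell)\|,1\}\le K.
\]
Here $\|\cdot\|$ is the largest $1$-norm of a row. Let $\cG_k(L,K)$ be the closure of $\bigcup_W\NN_{k,d}(W,L,K)$ in $C([0,1]^k;\bR^d)$. Its elements are uniformly bounded and uniformly Lipschitz, so it is compact.

\begin{definition}
A distribution $\mu$ is \emph{$(k,L)$-generated} if $\mu=g_\#\nu_k$ for some $g\in\cG_k(L,K)$ and some $K<\infty$.
\end{definition}

By compactness, this holds if and only if $\mu$ is a weak limit of laws of finite networks with $k$ inputs, depth $L$ and bounded norm. No density is generated when $k<d$, since the image of a Lipschitz map is then a null set.

For one hidden layer, we define the Barron norm $\|g\|_\cB:=\inf\{K:g\in\cG_k(1,K)\}$. A series that converges absolutely in this norm converges uniformly, and its sum has finite norm. Let $\cB_k(K)$ be the set of maps on $\bR^k$ of the form
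\begin{equation}\label{rep}
g(z)=\int c\,\sigma(a\cdot z+b)\,d\tau(c,a,b),
\end{equation}
where $\tau$ is a probability measure on $\{(c,a,b)\in\bR^d\times\bR^k\times\bR:|c|\le K,\ |a|+|b|\le1\}$. By rescaling the neurons and taking weak limits, every element of $\cG_k(1,K)$ is the restriction of an element of $\cB_k(dK)$.

We use two known sufficient conditions for a finite Barron norm.

\begin{lemma}\label{embed}
The following bounds hold with constants depending only on $k$ and $d$.
\begin{enumerate}[label=\textnormal{(\roman*)},parsep=0pt]
\item If $g\in C_c^\infty(\bR^k;\bR^d)$, then $\|g\|_\cB\lesssim\|\widehat g\|_{L^1}+\|\widehat{\Delta g}\|_{L^1}$.
\item $\|g\|_\cB\lesssim\|g\|_{H^{(k+3)/2}([0,1]^k)}$. In particular, if $R\ge1$ and $|\partial^sg|\le BR^{|s|}$ on $[0,1]^k$ for $|s|\le k+2$, then $\|g\|_\cB\lesssim BR^{(k+3)/2}$.
\end{enumerate}
\end{lemma}

Part (i) is due to Klusowski and Barron \cite{KB}, and the embedding in (ii) to Mao, Siegel and Xu \cite{MSX}. The last assertion follows by interpolation between $L^2$ and $H^{k+2}$. We also need two bounds on the size of these classes.

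\begin{lemma}\label{cover}
Let $K\ge1$ and $n\ge2$. The following hold with $C=C(k,d)$.
\begin{enumerate}[label=\textnormal{(\roman*)},parsep=0pt]
\item Every $g\in\cB_k(K)$ is within $CKn^{-(k+3)/(2k)}$ of $\NN_{k,d}(n,1,CK)$ in $L^\infty([-1,2]^k)$. Moreover, $\cB_k(K)$ can be split into at most $\exp(Cn\log n)$ parts of diameter at most $CKn^{-(k+3)/(2k)}$ in this norm.
\item $\cG_k(L,K)$ can be split into at most $\exp(Cn)$ parts of diameter at most $CK\sqrt{L/n}$ in $L^2(\nu_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The approximation bound in (i) is proved by Siegel \cite{Siegel}, following \cite{Matousek,Bach}. Rounding the $O(n)$ normalized parameters to multiples of $n^{-4}$ gives the splitting. For (ii), Lemmas 2.3 and 3.9 of \cite{JWY} bound the logarithm of the $\epsilon$-packing number of each output coordinate by $CK^2L/\epsilon^2$, in the empirical $L^2$ metric of any grid and at any width. Let the mesh tend to zero and take $\epsilon=K\sqrt{L/n}$.
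\end{proof}

\section{Generation of smooth densities}\label{sec:main}

We first specify the target distributions.

\begin{definition}[H\"older densities]
For $\beta>0$, let $C^\beta$ be the Banach space of functions on $[0,1]^d$ that have continuous derivatives up to order $\lceil\beta\rceil-1$, those of top order being H\"older with exponent $\beta+1-\lceil\beta\rceil$. Let $\cP^\beta$ be the set of strictly positive probability densities in $C^\beta$, with the topology of $C^\beta$.
\end{definition}

The set $\cP^\beta$ is open in a closed hyperplane of $C^\beta$. By Baire's theorem, the complement of any meagre subset of $\cP^\beta$ is dense.

\begin{theorem}\label{main}
Let $d\in\bN$ and $\beta>0$. In \textnormal{(1)} and \textnormal{(2)}, let $k\ge d$, $k\ne2d$, and define $\beta_k$ by \textnormal{(\ref{threshold})}.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item If $\beta>\beta_k$, every density in $\cP^\beta$ is $(k,1)$-generated.
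\item If $\beta<\beta_k$, the $(k,1)$-generated densities form a meagre subset of $\cP^\beta$.
\item If $\beta<d/2-1$, the densities that are $(k,L)$-generated for some $k,L\in\bN$ form a meagre subset of $\cP^\beta$.
\end{enumerate}
\end{theorem}

For $k=2d$, our proofs give the conclusion of (1) when $\beta>(d+1)/2$ and that of (2) when $\beta<d/2-1/4$.

\subsection{Upper bounds}

In this subsection we decrease $\beta$ slightly if necessary, so that it is not an integer. A vector field $V$ on a box is called \emph{tangent} if each component $V_i$ vanishes on the two faces normal to $e_i$.

We will use two elementary facts. First, if $V$ is tangent and $\|DV\|_{\rm op}\le1/2$, then ${\rm id}+V$ is a diffeomorphism of the box. Indeed, it is injective with invertible derivative, and $x_i+V_i(x)$ increases with $x_i$ and fixes the endpoints. So it maps the box into itself, and it is onto by the Poincar\'e--Miranda theorem. Second, a smooth positive density $q$ on $[0,1]^d$ is the law of its Knothe--Rosenblatt map $T_q$, the inverse of the triangular map of conditional distribution functions. This map is smooth, depends smoothly on parameters, and is the identity for $q=1$. For $\beta>1$, its $C^\beta$ norm is bounded in terms of $\|q\|_{C^\beta}$ and $\min q$.

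\begin{lemma}\label{div}
There is a bounded linear operator $\cR$ from the functions of mean zero in $C^\beta$ to the tangent fields in $C^{\beta+1}$ such that $\dv\cR u=u$. Furthermore, for $p\in\cP^\beta$ and $\delta\in(0,1)$, there are smooth functions $p_j$ of integral one and smooth tangent fields $V_j$ on $[0,1]^d$ such that $p_j\to p$ in $C^{\beta'}$ for all $\beta'<\beta$, and
\begin{equation}\label{Vj}
p_j-p_{j-1}=\dv V_j,\qquad \|\partial^sV_j\|_\infty\le C_{p,\delta,s}\,\delta^{j(\beta+1-|s|)}\quad\text{for all }s\text{ and }j\ge1.
\end{equation}
\end{lemma}
\begin{proof}
The formula $(PV)_i:=V_i-(1-x_i)V_i|_{x_i=0}-x_iV_i|_{x_i=1}$ defines a projection onto tangent fields. Extend $u$ linearly to a compactly supported $C^\beta$ function, and let $V^0$ be the gradient of its Newtonian potential. Then $\dv V^0=u$, and $V^0\in C^{\beta+1}$ by the Schauder estimates. The remainder
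\[
u':=u-\dv PV^0=\sum_i\left(V^0_i|_{x_i=1}-V^0_i|_{x_i=0}\right)
\]
has mean zero and belongs to $C^{\beta+1}$. Let $E_i$ denote integration over the first $i$ variables, and put $U_i=\int_0^{x_i}(E_{i-1}u'-E_iu')\,dx_i$. Then $U\in C^{\beta+1}$ is tangent and $\dv U=u'$. We set $\cR u=PV^0+U$.

Now extend $V=\cR(p-1)$ to $\bR^d$. Choose $\eta\in C_c^\infty(\bR^d)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$, and write $\eta_t=t^{-d}\eta(\cdot/t)$. Define $V^{(j)}=P(V*\eta_{\delta^j})$, $p_j=1+\dv V^{(j)}$ and $V_j=V^{(j)}-V^{(j-1)}$. The kernel $\partial^s(\eta_{\delta^j}-\eta_{\delta^{j-1}})$ annihilates polynomials of degree at most $\lceil\beta\rceil$, so Taylor's theorem gives (\ref{Vj}). By interpolation, $V^{(j)}\to PV=V$ in $C^{\beta'+1}$.
\end{proof}

The next proposition proves Theorem \ref{main}(1) for $k<2d$. It adapts the argument of Dacorogna and Moser \cite{DM} to the cube.

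\begin{proposition}\label{square}
If $\beta>(d+1)/2$ and $k\ge d$, every $p\in\cP^\beta$ is $(k,1)$-generated.
\end{proposition}
\begin{proof}
We may ignore the extra inputs and take $k=d$. Fix a non-integer $\beta'\in((d+1)/2,\beta)$. For large $j$, the densities $p_j$ are positive and the maps $T_{p_j}$ are bounded in $C^{\beta'}$. Thus the densities $q_j=(p/p_j)\circ T_{p_j}$ tend to $1$ in $C^{\beta'}$, and $T_{p_j}$ pushes $q_j$ to $p$.

The polynomial map $u\mapsto\det(I+D\cR u)-1$ sends small functions of mean zero in $C^{\beta'}$ to functions of mean zero, because ${\rm id}+\cR u$ is a diffeomorphism of the cube. Its derivative at zero is the identity. By the inverse function theorem, for large $j$ we have $q_j=\det DS$ for a $C^{\beta'+1}$ diffeomorphism $S$ of the cube. The map $T_{p_j}\circ S^{-1}$ has law $p$ and belongs to $C^{\beta'+1}\subset H^{(d+3)/2}$. Lemma \ref{embed}(ii) completes the proof.
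\end{proof}

Assume now that $k>2d$. Write $z=(x,w)\in\bR^d\times\bR^{k-d}$ and $\pi(z)=x$. The building block is a smooth baker's map, which sends cubes of side about $\delta^{d/k}$ to boxes whose projections have the much smaller side $3\delta/2$.

Let $J=[-3/4,3/4]$, $Q=J^k$ and $\Omega=\{z\in{\rm int}\,Q:z_k>0\}$. For an odd integer $M\ge3$, set
\[
\delta=\frac1M,\qquad m=\lceil M^{d/k}\rceil,\qquad r=\frac{c_1}{m},\qquad \vartheta=\frac{r^k}{\delta^d},\qquad D=\{n\in\bZ^d:\|n\|_\infty<M/2\},
\]
where $c_1=c_1(k,d)\le1/4$ is a small constant. Note that $(c_1/2)^k\le\vartheta\le c_1^k$ for all $M$.

We assign a point $l_n\in\bZ^k$ to each digit $n\in D$. For $E\subseteq\{1,\dots,d\}$, there are at most $M^{d-|E|}\le m^{k-|E|}$ digits that vanish on $E$ and are positive elsewhere. We give them the first points, in lexicographic order, of
\[
\{l\in\bZ^k:l_i=0\text{ for }i\in E,\ 1\le l_i\le m\text{ for }i\notin E\}.
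\]
We extend the assignment so that it commutes with the group $\Gamma$ of sign changes of the first $d$ coordinates. The cubes $Q_n:=2rl_n+rQ$ are then disjoint subsets of $\Omega$, and $(l_n)_i$ has the sign of $n_i$ for $i\le d$.

Let $t=\vartheta^{1/(k-d)}$. Since $c_1$ is small, the projection of $\Omega$ to $\bR^{k-d}$ contains $2^d$ disjoint cubes $y+tJ^{k-d}$. Index them by $\{0,1\}^d$, and let $y_n$ be the center indexed by $n\bmod2$. The affine maps
\[
\Phi_n\big(2rl_n+r(x,w)\big):=(\delta n+\delta x,\ y_n+tw)
\]
have determinant one. The boxes $\Phi_n(Q_n)$ lie in $\Omega$. They are disjoint, because distinct digits of the same parity differ by at least $2$ in some coordinate.

\begin{lemma}\label{baker}
There is a smooth volume preserving diffeomorphism $\Phi$ of $\bR^k$ that equals $\Phi_n$ on each $Q_n$, is the identity outside a compact subset of $\Omega$, and preserves the signs of $z_1,\dots,z_d$.
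\end{lemma}
\begin{proof}
We use isotopy extension followed by Moser's argument \cite{Moser}. Prescribing a sign in $\{-,0,+\}$ for each of $z_1,\dots,z_d$ divides $\Omega$ into convex strata of dimension at least $k-d\ge2$. The centers of $Q_n$ and $\Phi_n(Q_n)$ lie in the same stratum. Hence we can move all the former centers to the latter ones within their strata without collisions. We do this in the strata without negative signs and reflect.

Shrink the cubes $Q_n$ about their centers, translate them along these paths, and dilate them to the boxes $\Phi_n(Q_n)$. If they are shrunk enough, they remain disjoint and inside $\Omega$, and so do slightly larger cubes. Multiply the affine velocity field of each enlarged moving box by a cutoff that equals one near the moving box and is even in each coordinate about its center. This gives a $\Gamma$-equivariant time dependent field with compact support in $\Omega$. Its time-one map $\Phi^0$ equals $\Phi_n$ near $Q_n$.

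Let $\varrho=\det D\Phi^0>0$. The function $\varrho-1$ is $\Gamma$-invariant, has integral zero, and has compact support in the connected open set $\Omega'=\Omega\setminus\bigcup_nQ_n$. Therefore $\varrho-1=\dv Z$ for some $Z\in C_c^\infty(\Omega';\bR^k)$, which we make equivariant by averaging over $\Gamma$. By the continuity equation, the time-one map $\Psi$ of the field $-Z/(1+s(\varrho-1))$, $0\le s\le1$, pushes $dz$ to $\varrho\,dz$. Thus $\Phi=\Phi^0\circ\Psi$ preserves volume. Equivariant fields are tangent to the hyperplanes $z_i=0$, $i\le d$, so both flows preserve the signs.
\end{proof}

We will insert copies of $\Phi$ into the cubes $Q_n$ recursively. Their arrangement on a lattice makes this cheap in the Barron norm.

\begin{lemma}\label{copy}
For smooth $f$ supported in $Q$, let $\cS f(z)=\sum_{n\in D}f(z/r-2l_n)$. Then $\cS f$ is supported in $Q$, $\Delta\cS f=r^{-2}\cS\Delta f$, and
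\[
\|\widehat{\cS f}\|_{L^1}\le C(k,d)(\log M)^k\|\widehat f\|_{L^1}.
\]
\end{lemma}
\begin{proof}
The first two assertions are immediate. We have $\|\widehat{\cS f}\|_{L^1}=\int|\widehat f||H|$, where $H(\xi)=\sum_ne^{-2il_n\cdot\xi}$. The set $\{l_n\}$ is a disjoint union of at most $k3^d$ lattice boxes with sides at most $M$. By the $L^1$ bound for the Dirichlet kernel, the mean of $|H|$ over a period is $O((\log M)^k)$. Fix $\zeta\in C_c^\infty$ equal to one on $Q$. Then $|\widehat f|\le|\widehat f|*|\widehat\zeta|$, and the rapid decay of $\widehat\zeta$ gives
\[
\int|\widehat f||H|\le\|\widehat f\|_{L^1}\sup_{\xi'}\int|\widehat\zeta(\xi-\xi')||H(\xi)|\,d\xi\lesssim(\log M)^k\|\widehat f\|_{L^1}.\qedhere
\]
\end{proof}

We can now construct the generator. As in the work of Rivi\`ere and Ye \cite{RY} on the prescribed Jacobian equation, the density is corrected one scale at a time. Here a correction at scale $\delta^j$ in the target is made at the larger scale $r^j$ in the latent cube.

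\begin{proof}[Proof of Theorem \ref{main}(1) for $k>2d$]
Fix $p\in\cP^\beta$ and put $\lambda=\frac14\min p$. Let $M$ be large enough that $\delta^\beta<\vartheta$; a further condition on $M$ appears in Step 4. Take $p_j$ and $V_j$ from Lemma \ref{div}. Implied constants may depend on $p$ and $M$, but not on $j$.

\textbf{Step 1}: Cells. A cell of level $j$ consists of an affine chart $\Xi:Q\to\bR^k$ and a label $c\in\delta^j\bZ^d$. The cells of level zero have labels $c\in\{0,1\}^d$ and charts $\Xi(x,w)=(c+x,w_c+t_0w)$, where the cubes $w_c+t_0J^{k-d}$ are disjoint subsets of $(0,\lambda)^{k-d}$. A cell $(\Xi,c)$ of level $j$ has one child for each $n\in D$, with chart $z\mapsto\Xi(2rl_n+rz)$ and label $c+\delta^{j+1}n$. Cells of the same level have disjoint images, and
\[
\det D\Xi=\vartheta_0r^{jk},\qquad \vartheta_0:=t_0^{k-d}.
\]
We call $\Xi(Q\cap\{z_k>0\})$ and $\Xi(Q\cap\{z_k<0\})$ the upper and lower halves of the cell. All descendants lie in the upper half, so the lower halves of all cells of all levels are disjoint.

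By uniqueness of the balanced expansion in base $M$, every $c\in\delta^j\bZ^d\cap[0,1]^d$ labels exactly one cell of level $j$. Consider a coordinate $i\le d$ of any cell. If all its digits vanish, then $c_i\in\{0,1\}$ and $\Xi(z)_i=c_i+r^jz_i$. Otherwise the first nonzero digit points either into $[0,1]$ or out of it. In the first case, $\Xi(z)_i$ and $c_i+\delta^jz_i$ lie in $(0,1)$ for all $z\in Q$. In the second case, both lie outside $[0,1]$. Thus the cells with $c\notin[0,1]^d$ miss the latent cube, and for the others,
\begin{equation}\label{box}
\Xi(x,w)\in[0,1]^k\iff c+\delta^jx\in[0,1]^d\iff x\in B_c,\qquad (x,w)\in Q.
\end{equation}
Here $B_c$ is the box whose $i$-th side is $[0,3/4]$ if $c_i=0$, $[-3/4,0]$ if $c_i=1$, and $J$ otherwise.

\textbf{Step 2}: A map that contracts every cell. Let $j_0$ be large enough that $p_{j_0}\ge2\lambda$ and that the smallness condition in Step 3 holds. Choose a smooth function $\zeta:[0,1]\to[0,(1-2\lambda)^{-1})$ of integral one that vanishes on $[0,\lambda]$. The densities $q_s=1+\zeta(s)(p_{j_0}-1)$ are positive and average to $p_{j_0}$. Hence
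\[
G_0(z):=T_{q_{z_k}}(\pi z)
\]
is smooth, has law $p_{j_0}$, and equals $\pi$ where $z_k\le\lambda$.

Let $u=\pi\circ\Phi-\pi\in C_c^\infty(\Omega;\bR^d)$, and define
\[
u_j=\delta^j\sum_{\text{cells of level }j}u\circ\Xi^{-1},\qquad G_{j+1}=G_j+u_j.
\]
We claim that, on the part of each cell of level $j$ that lies in $[0,1]^k$,
\begin{equation}\label{flat}
G_j\circ\Xi=c+\delta^j\pi.
\end{equation}
This is true for $j=0$. If it holds at level $j$, then $G_{j+1}\circ\Xi=c+\delta^j\pi\circ\Phi$, and the formula for $\Phi_n$ gives it at level $j+1$. Since $\Phi$ preserves volume and maps $B_c\times J^{k-d}$ onto itself, (\ref{box}) shows that every $G_j$ has law $p_{j_0}$. On the lower halves of level $j$, we have $G_l=G_j$ for all $l\ge j$.

\textbf{Step 3}: Correcting the density. Choose $\psi\in C_c^\infty({\rm int}\,J^d)$ whose integer translates sum to one. Choose $\chi_1,\dots,\chi_d\in C_c^\infty({\rm int}\,J^{k-d})$ of integral one, with disjoint supports on which the last coordinate is negative. For a cell of level $j>j_0$ with $c\in[0,1]^d$, define on $B_c$
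\[
v(x)=\vartheta_0^{-1}(\vartheta\delta)^{-j}\psi(x)V_j(c+\delta^jx),\qquad S_w(x)=x+\sum_{i=1}^d\chi_i(w)v_i(x)e_i.
\]
The field $v$ is tangent on $B_c$. By (\ref{Vj}), its derivatives up to order $k+2$ are $O(\epsilon_j)$, where $\epsilon_j=(\delta^\beta/\vartheta)^j\to0$. We take $j_0$ so large that $\|DS_w-I\|_{\rm op}\le1/2$ for all $j>j_0$. Then $S_w$ is a diffeomorphism of $B_c$, and $S_w^{-1}(x)-x$ is $O(\epsilon_j)$ together with its derivatives in $(x,w)$ up to order $k+2$. At most one $\chi_i(w)$ is nonzero, so
\begin{equation}\label{det}
\det DS_w=1+\sum_i\chi_i(w)\partial_iv_i.
\end{equation}
Set $h_j(\Xi(x,w))=\delta^j(S_w^{-1}(x)-x)$ on these cells, and $h_j=0$ elsewhere in $[0,1]^k$. This map is smooth and is supported in the lower halves of level $j$. It satisfies
\begin{equation}\label{hj}
|\partial^sh_j|\lesssim\epsilon_j\delta^jr^{-j|s|},\qquad |s|\le k+2.
\end{equation}

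Let $\varphi$ be continuous, let $l\ge j$, and put $\psi_c=\psi((\cdot-c)/\delta^j)$. By (\ref{box})--(\ref{det}) and $r^k=\vartheta\delta^d$,
\begin{align*}
\int\big[\varphi(G_l+h_j)-\varphi(G_l)\big]d\nu_k
&=\sum_c\vartheta_0r^{jk}\int_{J^{k-d}}\int_{B_c}\varphi(c+\delta^jx)\big(\det DS_w(x)-1\big)\,dx\,dw\\
&=\sum_c\vartheta_0r^{jk}\int_{B_c}\varphi(c+\delta^jx)\dv v(x)\,dx\\
&=\sum_c\int_{[0,1]^d}\varphi\,\dv(\psi_cV_j)=\int_{[0,1]^d}\varphi\,(p_j-p_{j-1}).
\end{align*}
The maps $h_j$ have disjoint supports, so these changes add up. Consequently,
\[
g_l:=G_0+\sum_{0\le j<l}u_j+\sum_{j_0<j\le l}h_j
\]
has law $p_l$ for every $l\ge j_0$.

\textbf{Step 4}: Bounding the norm. We have $u_j=\delta^j\sum(\cS^ju)\circ\Xi^{-1}$, where the sum is over the $2^d$ cells of level zero. Lemmas \ref{embed}(i) and \ref{copy} give
\begin{equation}\label{norm u}
\|u_j\|_\cB\lesssim\big(C\delta r^{-2}(\log M)^k\big)^j\le\big(C'M^{2d/k-1}(\log M)^k\big)^j.
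\end{equation}
Lemma \ref{embed}(ii) and (\ref{hj}) give
\begin{equation}\label{norm h}
\|h_j\|_\cB\lesssim\big(\vartheta^{-1}\delta^{\beta+1}r^{-(k+3)/2}\big)^j\le\big(C'M^{\alpha_k-1-\beta}\big)^j.
\end{equation}
The constants $C$ and $C'$ depend only on $k$ and $d$. Since $k>2d$ and $\beta>\alpha_k-1$, both ratios are below one when $M$ is large. Then $g_l$ converges uniformly to a map of finite Barron norm, and the law of this map is $\lim p_l=p$.
\end{proof}

\subsection{Lower bounds}

All our lower bounds count generated laws in a seminorm that sees only one region of space and one cone of frequencies. Fix a unit vector $\omega\in\bR^d$, a number $c_0\in(0,1/4]$, and a real function $\chi\in C_c^\infty((0,1)^d)$ that equals one on some cube. For $N\ge1$, let $\cT_N$ be the set of complex Schwartz functions $f$ such that $\|f\|_\infty\le1$ and $\widehat f$ is supported in $\{|\xi-N\omega|\le c_0N\}$. For a signed measure $\mu$, define
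\[
\|\mu\|_N:=\sup_{f\in\cT_N}\left|\int\chi f\,d\mu\right|.
\]
Bernstein's inequality gives $\|\partial^sf\|_\infty\lesssim N^{|s|}$ on $\cT_N$. In particular,
\begin{equation}\label{crude}
\|g_\#\nu_k-g'_\#\nu_k\|_N\lesssim N\|g-g'\|_{L^1(\nu_k)}.
\end{equation}

The test functions have small antiderivatives in every direction of the compact set
\[
\cV=\{v\in\bR^d:\omega\cdot v=1,\ |v|\le1/(4c_0)\}.
\]
Indeed, $v\cdot\xi\ge1/2$ for $v\in\cV$ and $|\xi-\omega|\le2c_0$. For $f\in\cT_N$, define $f_l(v,\cdot)$ by its Fourier transform $(iv\cdot\xi)^{-l}\widehat f(\xi)$. On the support of $\widehat f$, this multiplier agrees with $N^{-l}$ times a fixed smooth function of $(v,\xi/N)$ that has compact support in the second variable. Young's inequality then gives, for $v\in\cV$ and $l=1,2$,
\begin{equation}\label{anti}
f_0=f,\qquad v\cdot\nabla_xf_l=f_{l-1},\qquad |f_l|+|\nabla_vf_l|\lesssim N^{-l}.
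\end{equation}
Taking $v=\omega$ and integrating by parts, we also obtain $|\int\chi f\,dx|\lesssim1/N$.

\begin{lemma}\label{pack}
Let $\cM$ be a set of probability measures on $\bR^d$. Suppose that, as $N\to\infty$, it can be split into $\exp(o(N^d))$ parts of $\|\cdot\|_N$-diameter $o(N^{-\beta})$. Then $\cM\cap\cP^\beta$ is nowhere dense in $\cP^\beta$.
\end{lemma}
\begin{proof}
Choose a real Schwartz function $\varphi$ with $\varphi(0)=1$, $\varphi=0$ on $\bZ^d\setminus\{0\}$, and $\widehat\varphi$ supported in a ball $\{|\xi|\le R\}$. Put $N'=c_0N/R$. Let $\Lambda$ be the set of $n\in\bZ^d$ for which $n/N'$ lies in a fixed closed cube in the interior of $\{\chi=1\}$. For $a\in\{-1,1\}^\Lambda$, define
\[
E_a(x)=\sum_{n\in\Lambda}a_n\varphi(N'x-n),\qquad q_a=N^{-\beta}\big(\chi E_a\cos(N\omega\cdot x)-m_a\big),
\]
where the constant $m_a=O(1)$ makes the mean over $[0,1]^d$ zero. Since $\|\partial^sE_a\|_\infty\lesssim N^{|s|}$, the functions $q_a$ are bounded in $C^\beta$.

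By the Varshamov--Gilbert bound \cite[Lemma 3.8]{JWY}, there are at least $2^{|\Lambda|/4}\ge\exp(cN^d)$ sign vectors, any two of which differ in at least $|\Lambda|/8$ places. For two such vectors, a fixed multiple of $(E_a-E_{a'})e^{iN\omega\cdot x}$ belongs to $\cT_N$. Testing against it and taking the real part yields
\[
N^\beta\|q_a-q_{a'}\|_N\ge c\int\chi^2(E_a-E_{a'})^2\cos^2(N\omega\cdot x)\,dx-O(1/N)\gtrsim1.
\]
The last inequality holds for large $N$ because $|E_a-E_{a'}|\ge1$ on a ball of radius $c'/N$ about each point $n/N'$ with $a_n\ne a'_n$.

Suppose that $\cM\cap\cP^\beta$ is dense in a neighborhood of some $p\in\cP^\beta$. For a small $t>0$ independent of $N$, all the densities $p+tq_a$ lie in its closure. Then $\cM$ contains $\exp(cN^d)$ measures at mutual distances $\gtrsim tN^{-\beta}$, which contradicts the assumption.
\end{proof}

Together with (\ref{crude}), this lemma gives the bounds that follow from metric entropy alone.

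\begin{proof}[Proof of Theorem \ref{main}(3), and of (2) for $k>2d$]
Apply Lemma \ref{cover} with
\begin{equation}\label{n}
n=\lfloor N^d/(\log N)^2\rfloor.
\end{equation}
The laws of the maps in $\cG_k(L,K)$ split into $\exp(o(N^d))$ parts. By (\ref{crude}), and up to powers of $\log N$, their diameters are $O(N^{1-d/2})$ for any fixed $L$, and $O(N^{1-\alpha_k})$ for $L=1$. Now use Lemma \ref{pack} and take the union over $K\in\bN$. For (3), take the union over $k$ and $L$ as well.
\end{proof}

To improve on this when $k<2d$, we need a form of Sard's theorem. For $g$ as in (\ref{rep}), put
\[
A_g(z)=\int c\,a^\intercal\,\mathbf 1\{a\cdot z+b>0\}\,d\tau\in\bR^{d\times k}.
\]
This is an everywhere defined version of the weak derivative of $g$, and $\|A_g\|_{\rm op}\le K$. By Fubini's theorem, for all $z$ and $z'$,
\begin{equation}\label{ftc}
g(z')-g(z)=\int_0^1A_g\big(z+t(z'-z)\big)(z'-z)\,dt.
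\end{equation}
The classical Sard theorem requires $k-d+1$ derivatives, so we cannot expect to find a regular value. We look instead for a value that is regular in one direction. The proof combines Yomdin's idea of measuring near-critical values \cite{Yomdin} with a random cutting of the hyperplane arrangement \cite{HW,Clarkson}.

\begin{lemma}[Directional Sard theorem]\label{sard}
Let $k<2d$ and $g\in\cB_k(K)$. There are an open cube $U\subset(0,1)^d$, a unit vector $\omega$ and $\gamma>0$ such that
\begin{equation}\label{nondeg}
|A_g(z)^\intercal\omega|\ge\gamma\quad\text{whenever }z\in[0,1]^k\text{ and }g(z)\in U.
\end{equation}
The triple $(U,\omega,\gamma)$ can be taken from a countable set that does not depend on $g$.
\end{lemma}
\begin{proof}
For $z,z'\in\bR^k$, consider the set of neurons $(c,a,b)$ that are active at exactly one of the two points. These sets are symmetric differences of half-spaces, so they have bounded VC dimension. By the $\epsilon$-net theorem \cite{HW}, for every integer $R\ge2$ there is a family of $O(R\log R)$ neurons that meets each such set of $\tau$-measure greater than $1/R$. Partition $[0,1]^k$ by the activation patterns of these neurons and by the grid of mesh $1/R$. We obtain $O((R\log R)^k)$ convex pieces of diameter at most $\sqrt k/R$. On each piece, $A_g$ varies by at most $K/R$.

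Fix a piece $P$ and a point $z_P\in P$, and write $A=A_g(z_P)$. Let $o_1,\dots,o_d$ be an orthonormal eigenbasis of $AA^\intercal$, with eigenvalues $s_i^2$, $s_i\ge0$. By (\ref{ftc}) and convexity, $g(z)=g(z_P)+A(z-z_P)+O(R^{-2})$ on $P$. Hence $g(P)$ is contained in the box
\[
E_P=\big\{x:|o_i\cdot(x-g(z_P))|\le CR^{-1}(s_i+R^{-1})\text{ for all }i\big\}.
\]
If $|\xi|\le1$ and $|A_g(z)^\intercal\xi|\le1/R$ for some $z\in P$, then $s_i|o_i\cdot\xi|\le|A^\intercal\xi|\le(K+1)/R$. So $\xi$ lies in the box
\[
E'_P=\big\{\xi:|o_i\cdot\xi|\le CR^{-1}(s_i+R^{-1})^{-1}\text{ for all }i\big\}.
\]
The singular values cancel in the product of the volumes, and $E_P\times E'_P$ has volume $(2C/R)^{2d}$. The closed set $\bigcup_PE_P\times E'_P$ therefore has volume $O(R^{k-2d}(\log R)^k)$, which tends to zero.

For large $R$, its complement in $(0,1)^d\times\{|\xi|<1\}$ is nonempty and open. It contains $U\times\{\xi\}$ for an open cube $U$ with rational vertices and a rational $\xi\ne0$. Then $|A_g(z)^\intercal\xi|>1/R$ whenever $g(z)\in U$. Take $\omega=\xi/|\xi|$ and $\gamma=1/R$.
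\end{proof}

Fix $K$ and $(U,\omega,\gamma)$, and let $\cC$ be the set of $g\in\cB_k(K)$ that have a representation satisfying (\ref{nondeg}). We use the seminorm $\|\cdot\|_N$ with this $\omega$, with $\chi$ supported in $U$, and with $c_0=\min\{1/4,\gamma/(8K)\}$. Implied constants may depend on these data, but are uniform over $\cC$.

Let $\rho_t$ be a standard nonnegative radial mollifier on $\bR^k$ supported in the ball of radius $t\le1$. If $\phi=\sigma(a\cdot z+b)$ with $|a|\le1$, then
\begin{equation}\label{neuron}
|\phi-\phi*\rho_t|\le t,\qquad |D^2(\phi*\rho_t)|\lesssim1/t,
\end{equation}
and both functions vanish outside a slab of width $2t$.

\begin{lemma}\label{parts}
For $g\in\cC$, $f\in\cT_N$ and any smooth $u$ on $[0,1]^k$,
\[
\left|\int u\,(\chi f)(g)\,d\nu_k\right|\lesssim N^{-1}\|u\|_\infty+N^{-2}\|\nabla u\|_\infty+N^{-2}\|D^2u\|_{L^1}.
\]
\end{lemma}
\begin{proof}
Let $g_t=g*\rho_t$. Then $\|Dg_t\|_{\rm op}\le K$, and $Dg_t\to A_g$ almost everywhere as $t\to0$. By (\ref{neuron}), $\|D^2g_t\|_{L^1([0,1]^k)}\lesssim1$. All bounds below are uniform in $t$. On the open set where $|Dg_t^\intercal\omega|>\gamma/2$, define
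\[
X=\frac{Dg_t^\intercal\omega}{|Dg_t^\intercal\omega|^2},\qquad v=Dg_t\,X\in\cV,\qquad F_l(z)=f_l(v(z),g_t(z)).
\]
We have $|X|\lesssim1$ and $|DX|+|Dv|\lesssim|D^2g_t|$. By the chain rule and (\ref{anti}),
\[
X\cdot\nabla F_l=F_{l-1}+O(N^{-l}|D^2g_t|),\qquad l=1,2.
\]

Call a smooth function $b$ on $[0,1]^k$ a weight if it is supported where $|Dg_t^\intercal\omega|\ge2\gamma/3$ and satisfies $\|b\|_\infty+\|\nabla b\|_{L^1}\lesssim1$. If $b$ is a weight, so is each $bX_i$. Integration by parts on the cube gives
\[
\int ubF_{l-1}=-\sum_{i=1}^k\int(\partial_iu)(bX_i)F_l+O(N^{-l}\|u\|_\infty).
\]
The error contains the boundary integral, the term with $\dv(bX)$, and the error in the chain rule. We apply this identity with $l=1$, and then with $l=2$ to each term of the sum. The result is
\[
\int ubF_0=\sum_{i,j}\int(\partial_i\partial_ju)\,bX_iX_jF_2+O\big(N^{-1}\|u\|_\infty+N^{-2}\|\nabla u\|_\infty\big),
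\]
and the sum is $O(N^{-2}\|D^2u\|_{L^1})$.

Finally, take $b=\theta(|Dg_t^\intercal\omega|)\chi(g_t)$, where $\theta$ is smooth, vanishes on $[0,2\gamma/3]$ and equals one on $[\gamma,\infty)$. This is a weight. By (\ref{nondeg}), $bF_0\to(\chi f)(g)$ boundedly and almost everywhere, so the lemma follows by letting $t\to0$.
\end{proof}

Lemma \ref{parts} removes the factor $N$ in (\ref{crude}) from the slowly varying part of a perturbation. What remains of a single neuron is concentrated in a slab of width $1/N$, whatever the latent dimension.

\begin{proof}[Proof of Theorem \ref{main}(2) for $d\le k<2d$]
By Lemma \ref{sard}, the Barron maps are covered by countably many classes $\cC$. It suffices to verify the assumption of Lemma \ref{pack} for the laws of one such class.

\textbf{Step 1}: A stability estimate. For a map $h$ on $\bR^k$, let $\|h\|_*$ be its sup norm on $[-1,2]^k$, and define the Hilbert seminorm
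\[
[h]_N^2:=N^2\|h-h*\rho_{1/N}\|_{L^2(\nu_k)}^2+N^{-2}\|D^2(h*\rho_{1/N})\|_{L^2(\nu_k)}^2.
\]
Let $g,g'\in\cC$, $h=g'-g$ and $u=h*\rho_{1/N}$. For $f\in\cT_N$, Taylor's theorem and Bernstein's inequality give
\[
\int\big[(\chi f)(g')-(\chi f)(g)\big]d\nu_k=\sum_{i=1}^d\int u_i\,(\chi\,\partial_if)(g)\,d\nu_k+O\big(\|h\|_*+N\|h-u\|_{L^1}+N^2\|h\|_*^2\big).
\]
We apply Lemma \ref{parts} to $\partial_if/(CN)\in\cT_N$. Since $\|u\|_\infty+N^{-1}\|Du\|_\infty\lesssim\|h\|_*$, we obtain
\begin{equation}\label{stable}
\|g'_\#\nu_k-g_\#\nu_k\|_N\lesssim\|h\|_*+N^2\|h\|_*^2+[h]_N.
\end{equation}

\textbf{Step 2}: Covering in $[\cdot]_N$. By (\ref{neuron}), every neuron in (\ref{rep}) has seminorm $O(N^{-1/2})$. We use Maurey's sampling argument \cite{Pisier}. If $g_n$ is the average of $n$ independent neurons drawn from $\tau$, then $\bE[g-g_n]_N^2\lesssim(Nn)^{-1}$, so some realization satisfies the same bound. Since $[h]_N\lesssim N\|h\|_*$, the bound survives rounding all parameters to multiples of $(Nn)^{-2}$. Thus $\cC$ can be split into $\exp(O(n\log(Nn)))$ parts of $[\cdot]_N$-diameter $O((Nn)^{-1/2})$.

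\textbf{Step 3}: Conclusion. Choose $n$ as in (\ref{n}), and intersect this splitting with the one in Lemma \ref{cover}(i). There are $\exp(o(N^d))$ parts. By (\ref{stable}), the laws in each part have $\|\cdot\|_N$-diameter at most
\[
\big(N^{-\alpha_k}+N^{2-2\alpha_k}+N^{-(d+1)/2}\big)(\log N)^{O(1)}.
\]
If $d\ge2$, then $\alpha_k>d/2+3/4$ and $2\alpha_k-2>d-1/2\ge(d+1)/2$. If $d=1$, then $k=1$ and $\alpha_k=2$. In both cases the third term dominates, so the diameter is $o(N^{-\beta})$ for every $\beta<(d+1)/2$.
\end{proof}

\section{Applications to GANs}\label{sec:GAN}

Let $\widehat\mu_n$ be the empirical distribution of $n$ independent samples from $\mu\in\cP^\beta$. As in \cite{JWY}, we take the discriminator class $\cF=\NN_{d,1}(W,L,K)$ with $K>0$, and the loss
\[
d_\cF(\mu,\mu')=\sup_{f\in\cF}\ \bE_\mu[f]-\bE_{\mu'}[f].
\]
This is a metric on the distributions on $[0,1]^d$, because the expectations of single neurons determine all one-dimensional projections. We now constrain the generator too. With $\Pi$ denoting coordinatewise truncation to $[0,1]^d$, let
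\[
\cG=\{\Pi\circ\phi:\phi\in\NN_{k,d}(W_G,1,K_G)\}.
\]
A GAN estimator with optimization error $\epsilon_{opt}$ is any $\widehat g_n\in\cG$ such that
\[
d_\cF(\widehat\mu_n,(\widehat g_n)_\#\nu_k)\le\inf_{g\in\cG}d_\cF(\widehat\mu_n,g_\#\nu_k)+\epsilon_{opt}.
\]
Theorem \ref{main} decides whether $K_G$ has to grow with the sample size.

\begin{theorem}\label{gan}
Let $k\ge d$ and $k\ne2d$.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item If $\beta>\beta_k$ and $\mu\in\cP^\beta$, there are constants $K_0$ and $C$, depending only on $\mu,\beta,k,d$, such that for all $K_G\ge K_0$ and $W_G\ge2n^{k/(k+3)}$,
\[
\bE\big[d_\cF(\mu,(\widehat g_n)_\#\nu_k)\big]\le CK\sqrt{L/n}+\epsilon_{opt}.
\]
\item If $\beta<\beta_k$, then for every $\mu$ outside a meagre subset of $\cP^\beta$ and every $K_G$,
\[
\inf_{W_G}\ \inf_{g\in\cG}d_\cF(\mu,g_\#\nu_k)>0.
\]
In particular, no estimator with bounded $K_G$ is consistent for such $\mu$.
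\end{enumerate}
\end{theorem}
\begin{proof}
(1) By Theorem \ref{main}(1), $\mu$ is the law of a map $g^*$ of finite Barron norm. If $K_0$ is large enough, Lemma \ref{cover}(i) provides $g\in\cG$ with $\|g-g^*\|_\infty\lesssim n^{-1/2}$. The discriminators are $K$-Lipschitz, so $d_\cF(\mu,g_\#\nu_k)\lesssim Kn^{-1/2}$. The triangle inequality gives
\[
d_\cF(\mu,(\widehat g_n)_\#\nu_k)\le2d_\cF(\mu,\widehat\mu_n)+d_\cF(\mu,g_\#\nu_k)+\epsilon_{opt}.
\]
By symmetrization and the Rademacher bound \cite[Lemma 2.3]{JWY}, $\bE[d_\cF(\mu,\widehat\mu_n)]\lesssim K\sqrt{L/n}$.

(2) If the infimum is zero, compactness yields $g\in\cG_k(1,K_G)$ such that $\Pi\circ g$ has law $\mu$. Since $\mu$ gives no mass to the boundary of the cube, $\Pi\circ g=g$ almost everywhere. Thus $\mu$ is $(k,1)$-generated, and Theorem \ref{main}(2) applies.
\end{proof}

\begin{remark}
Suppose that $\max\{0,d/2-1\}<\beta<(d+1)/2$. For a generic $\mu\in\cP^\beta$, a generator with one hidden layer and fixed norm is inconsistent for every $k<2d$, however wide it is. Once $k>\max\{2d,\,3d/(2\beta+2-d)\}$, a fixed norm gives the parametric rate in $d_\cF$ for every $\mu\in\cP^\beta$.
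\end{remark}

\section{Conclusions and future work}\label{sec:end}

We have determined the smoothness that a density needs in order to be generated by shallow networks of bounded norm, for all latent dimensions except $2d$. Additional noise leaves the threshold unchanged below $2d$. Above $2d$, it lowers the threshold as far as metric entropy permits, and in the limit it achieves as much as any depth can. Several questions remain.
\begin{itemize}[parsep=0pt]
\item At $k=2d$, the volume bound in Lemma \ref{sard} no longer tends to zero, and the bound (\ref{norm u}) is no longer summable. We conjecture that Lemma \ref{sard} still holds in this case and that the threshold is $(d+1)/2$.
\item For $L\ge2$, Theorem \ref{main} places the threshold between $d/2-1$ and $\beta_k$. A second layer is known to help in function approximation \cite{Maiale}. We do not know whether a jump at $k=2d$ persists at greater depth.
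\item Our construction uses the uniform source and a positive lower bound on the density. It would be useful to treat Gaussian sources and densities that vanish.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18(19), 2017.
\bibitem{BT} B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. \emph{NeurIPS}, 2018.
\bibitem{Brock} A. Brock, J. Donahue and K. Simonyan. Large scale GAN training for high fidelity natural image synthesis. \emph{ICLR}, 2019.
\bibitem{Clarkson} K. L. Clarkson. New applications of random sampling in computational geometry. \emph{Discrete Comput. Geom.} 2, 1987.
\bibitem{DM} B. Dacorogna and J. Moser. On a partial differential equation involving the Jacobian determinant. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7, 1990.
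\bibitem{DB} E. Dogariu and J. Bruna. Barron optimal transport I: Generative modeling. arXiv:2610.10875, 2026.
\bibitem{GRS} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. \emph{Inf. Inference} 9, 2020.
\bibitem{HW} D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.
\bibitem{Huang} J. Huang, Y. Jiao, Z. Li, S. Liu, Y. Wang and Y. Yang. An error analysis of generative adversarial networks for learning distributions. \emph{J. Mach. Learn. Res.} 23(116), 2022.
\bibitem{JWY} Y. Jiao, Y. Wang and Y. Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. \emph{Appl. Comput. Harmon. Anal.} 65, 2023. arXiv:2201.09418.
\bibitem{Kaufman} R. Kaufman. A singular map of a cube onto a square. \emph{J. Differential Geom.} 14, 1979.
\bibitem{KB} J. M. Klusowski and A. R. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. \emph{IEEE Trans. Inform. Theory} 64, 2018.
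\bibitem{Lee} H. Lee, R. Ge, T. Ma, A. Risteski and S. Arora. On the ability of neural nets to express distributions. \emph{COLT}, 2017.
\bibitem{Maiale} F. P. Maiale. Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642, 2026.
\bibitem{MSX} T. Mao, J. W. Siegel and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. \emph{SIAM J. Math. Anal.} 58, 2026.
\bibitem{Matousek} J. Matou\v{s}ek. Improved upper bounds for approximation by zonotopes. \emph{Acta Math.} 177, 1996.
\bibitem{Moser} J. Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120, 1965.
\bibitem{PEB} D. Perekrestenko, L. Eberhard and H. B\"olcskei. High-dimensional distribution generation through deep neural networks. arXiv:2107.12466, 2021.
\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
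\bibitem{RY} T. Rivi\`ere and D. Ye. Resolutions of the prescribed volume form equation. \emph{NoDEA} 3, 1996.
\bibitem{Siegel} J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. \emph{Constr. Approx.}, 2025. arXiv:2307.15285.
\bibitem{SX} J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.} 24, 2024.
\bibitem{Steph} A. St\'ephanovitch, U. Tanielian, B. Cadre, N. Klutchnikoff and G. Biau. Optimal $1$-Wasserstein distance for WGANs. arXiv:2201.02824, 2022.
\bibitem{Tam} E. Tam, Q. Liu, B. Engelhardt and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.
\bibitem{Whitney} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1, 1935.
\bibitem{YLW} Y. Yang, Z. Li and Y. Wang. On the capacity of deep generative networks for approximating distributions. \emph{Neural Networks} 145, 2022.
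\bibitem{YZ} Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. \emph{Constr. Approx.} 62, 2025.
\bibitem{Yomdin} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 1983.
\end{thebibliography}
\end{document}
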